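# Minimax Estimation of the Pseudo-Spectral Gap at the Hitting-Time Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider relative-error estimation of the pseudo-spectral gap $\gamma$ of an unknown, possibly nonreversible, ergodic chain on $d$ states from one trajectory. Earlier sample bounds scale with $1/(\pi_\star\gamma)$, where $\pi_\star$ is the least stationary probability. We show that, at precision $\varepsilon$, $\pi_\star$ can be replaced by the least probability that a stationary window of $\lceil\varepsilon/\gamma\rceil$ observations contains a given state. In particular, if $H$ is the maximal expected hitting time, then
$$O\left(\frac1{\varepsilon^2}\Big(\frac1\gamma+\frac{H}{\max\{\varepsilon,\gamma\}}\Big)\log\frac{d}{\delta\max\{\varepsilon,\gamma\}}\right)$$
transitions suffice for confidence $1-\delta$, from any initial law. At fixed precision the saving can be quadratic. We prove a minimax lower bound of the same form with $\log(d/\delta)$ as the logarithm. Thus the cost of precision on hitting-time classes is cubic, of order $H/\varepsilon^3$, until $\varepsilon$ reaches $\gamma$. A stopping rule that knows no parameter of the chain attains the same upper bound. The main estimate is a moment bound for the Laplacian of overlapping lagged pairs, which uses only the visits made before a pair begins and after it ends.

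## 1 Introduction

Paulin's pseudo-spectral gap [8] sets the scale of Bernstein inequalities for nonreversible Markov chains. Applying these inequalities to an unknown chain requires an estimate of the gap from the observed path. That path must be long enough both to reach every state and to exhibit relaxation. Existing guarantees multiply these two costs, and we ask how far they can be separated.

Hsu et al. [4] estimated the absolute spectral gap $\gamma_\star$ of a reversible chain to relative error $\varepsilon$ from $\tilde O((\pi_\star\gamma_\star\varepsilon^2)^{-1})$ transitions, where the tilde hides logarithms. Wolfer and Kontorovich [11, 12] treated the pseudo-spectral gap $\gamma$. They obtained $\tilde O((\pi_\star\gamma)^{-1})$ for a constant factor and $\tilde O((\pi_\star\gamma^3\varepsilon^2)^{-1})$ in general. The closest work is the manuscript [7], whose main theorem gives
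$$O\Big(\frac1{\pi_\star\gamma\varepsilon^2}\log\frac d{\delta\pi_\star\gamma}\Big).$$
It also proves a lower bound, matching up to the logarithm, on classes defined by $\pi_\star$ and $\gamma$. Its hard chains, however, contain a state that takes time of order $1/(\pi_\star\gamma)$ to reach. Many chains reach all their states much sooner.

We prove a bound that, up to a universal constant, never exceeds that of [7] and can be polynomially smaller. At fixed precision it is the sum of the hitting time and the inverse gap, times a logarithm. Simply substituting this sum for $1/(\pi_\star\gamma)$ would give a false statement at high precision. The hitting time must carry an extra factor $1/\max\{\varepsilon,\gamma\}$, which we show to be both necessary and sufficient.

We use the lagged operators of [11, 12]. From [7] we take the positive semidefinite edge matrices, the separate normalization of the two marginals, and the control of compensators through occupation counts. The estimators in those papers keep every $k$th observation at lag $k$, so they can miss a state that the path visits often. We keep all overlapping pairs. Qiu et al. [9] studied overlapping co-occurrence counts with additive error, and Chan, Ding and Li [1] used cover times for learning transition matrices. The new ingredients here are a relative moment bound for overlapping pairs, a penalty that neutralizes short lags, and a construction in which a short lag nevertheless decides the answer.

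Let $P$ be an irreducible aperiodic transition matrix on the known set $[d]$, $d\ge2$. Let $\pi$ be its stationary law, $\pi_\star=\min_x\pi_x$, and $\Pi=\mathbf 1\pi$. We write $\|\cdot\|_\pi$ for the norm of $L^2(\pi)$ and for its operator norm, and set
$$a_k=1-\|P^k-\Pi\|_\pi^2,\qquad \gamma=\gamma(P)=\max_{k\ge1}\frac{a_k}k. \tag{1}$$
With $T_y=\min\{t\ge0:X_t=y\}$ and $T_y^+=\min\{t\ge1:X_t=y\}$, define
$$H=H(P)=\max_{x,y}\mathbb E_xT_y^+,\qquad p_k=\min_y\mathbb P_\pi(T_y<k). \tag{2}$$
The window mass $p_k$ is nondecreasing in $k$, and $p_1=\pi_\star$. The data are $X_0,\dots,X_n$. We write $a\vee b=\max\{a,b\}$, use $\preceq$ for the semidefinite order, and denote positive universal constants by $c,C,C_1,\dots$.

**Theorem 1 (Window-mass upper bound).** *Let $0<\varepsilon<1/2$, and let $\hat\gamma_n$ be the statistic (8), which depends only on the trajectory, $d$, and $\varepsilon$. For an ergodic $P$ and $0<\delta<1$, put $r=\lceil\varepsilon/\gamma\rceil$ and*
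$$N=\frac1{p_r\gamma\varepsilon^2}\log\frac d{\delta(\varepsilon\vee\gamma)}. \tag{3}$$
*If $n\ge CN$, then $\mathbb P(|\hat\gamma_n-\gamma|>\varepsilon\gamma)\le\delta$ under every initial distribution. Moreover,*
$$\frac1{p_r\gamma}\le\min\Big\{\frac1{\pi_\star\gamma},\ \frac1\gamma+\frac H{\varepsilon\vee\gamma}\Big\}. \tag{4}$$

For example, consider the chain that rotates around a $d$-cycle but, with probability $1/d$ at each step, jumps to a uniform state. It has $\pi_\star=1/d$, $\gamma\asymp1/d$, and $H\le44d$ (see Section 4). For fixed $\varepsilon$ and $\delta$, the bound improves from $d^2\log d$ to $d\log d$.

Let $\mathcal H(d,h,g)$ be the class of ergodic chains on $[d]$ with $H\le h$ and $\gamma\ge g$. Let $n^*$ be the least $n$ at which some estimator has relative error at most $\varepsilon$ with probability at least $1-\delta$, for all chains in this class and all initial states.

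**Theorem 2 (Minimax bounds on hitting-time classes).** *Let $d\ge4$, $h\ge600d$, $0<g\le1/4$, $0<\varepsilon\le1/32$, and $0<\delta\le1/3$. Then*
$$\frac c{\varepsilon^2}\Big(\frac1g+\frac h{\varepsilon\vee g}\Big)\log\frac d\delta\ \le\ n^*\ \le\ \frac C{\varepsilon^2}\Big(\frac1g+\frac h{\varepsilon\vee g}\Big)\log\frac d{\delta(\varepsilon\vee g)}. \tag{5}$$
*The lower bound remains valid if the stationary law is revealed.*

The two sides agree up to a constant whenever either $1/g$ or $1/\varepsilon$ is bounded by a fixed power of $d/\delta$. Otherwise they differ only inside the logarithm, and we leave that difference open. Since $H\ge1/\pi_\star\ge d$ for every chain, the assumption on $h$ omits only a constant-factor range.

Unlike the statistic of [7], ours takes $\varepsilon$ as an input. If $\delta$ is supplied as well, the data can also determine when to stop. Empirical confidence intervals were developed in [4, 12], with a stopping rule for reversible chains in [4]. The theorem of [7] concerns a fixed sample size.

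**Theorem 3 (Certified stopping).** *Given only $d$, $0<\varepsilon<1/2$, and $0<\delta<1$, there is a sequential procedure with the following property. For every ergodic $P$ and every initial distribution, with probability at least $1-\delta$ it stops within $CN$ transitions and returns $\gamma$ to relative error $\varepsilon$.*

Section 2 introduces the statistic and relates the time scales in (2). Section 3 proves Theorem 1, and Section 4 proves Theorem 2. The stopping rule is constructed in Appendix A.

## 2 The estimator and its time scales

Let $n\ge4$ and $m=\lfloor n/2\rfloor$. For $1\le k\le n/4$, define the empirical pair law
$$\nu_k(x,y)=\frac1{mk}\sum_{s=0}^{m-1}\sum_{t=s}^{s+k-1}\mathbf 1\{X_t=x,\ X_{t+k}=y\}. \tag{6}$$
Denote its first and second marginals by $\nu_k'$ and $\nu_k''$. If both are positive everywhere, put
$$\hat a_k=1-\sigma_2\big(\operatorname{diag}(\nu_k')^{-1/2}\,\nu_k\operatorname{diag}(\nu_k'')^{-1/2}\big)^2,$$
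where $\sigma_2$ is the second largest singular value. Otherwise put $\hat a_k=0$.

The normalized matrix represents conditional expectation from $L^2(\nu_k'')$ to $L^2(\nu_k')$. This operator is a contraction that preserves constants and means, so $0\le\hat a_k\le1$. For functions $u,v$ on $[d]$, set
$$\mathcal E_k(u,v)=\mathbb E_\pi\big(u(X_0)-v(X_k)\big)^2,\qquad \hat{\mathcal E}_k(u,v)=\sum_{x,y}\nu_k(x,y)\big(u(x)-v(y)\big)^2.$$
For fixed $v$, each form is minimized when $u$ is the conditional mean of $v$. Hence, when the marginals are positive,
$$a_k=\min_{u,v}\frac{\mathcal E_k(u,v)}{\operatorname{Var}_\pi v},\qquad \hat a_k=\min_{u,v}\frac{\hat{\mathcal E}_k(u,v)}{\operatorname{Var}_{\nu_k''}v}, \tag{7}$$
where $v$ ranges over nonconstant functions.

Put $\eta=\varepsilon/10$, and let $\mathcal K=\{k_1,k_2,\dots\}$ with $k_1=1$ and $k_{i+1}=\lceil(1+\eta)k_i\rceil$. The estimator is
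$$\hat\gamma_n=\max_{k\in\mathcal K,\ k\le n/4}\frac{\hat a_k-\eta^2}k. \tag{8}$$
The penalty $\eta^2$ will absorb the noise at short lags. It costs little at lags $k\ge\eta/\gamma$, and one of these is nearly optimal. This follows by taking multiples of an optimal lag, as in [12, Lemma 2.2].

**Lemma 1 (A long, nearly optimal lag).** *For every $k$, $1-a_k\le e^{1-k\gamma}$. There is a lag $k_*\in\mathcal K\cap[\eta/\gamma,2/\gamma]$ with $a_{k_*}\ge(1-2\eta)k_*\gamma$.*

*Proof.* Since $P^{k+l}-\Pi=(P^k-\Pi)(P^l-\Pi)$, we have $1-a_{k+l}\le(1-a_k)(1-a_l)$. In particular, $a_k$ is nondecreasing. Let $k_0$ attain (1) and put $a=k_0\gamma\le1$. Then $1-a_k\le e^{-a\lfloor k/k_0\rfloor}\le e^{1-k\gamma}$.

Take $j=\lceil\eta/a\rceil$, so that $(j-1)a<\eta\le ja\le1$. Then
$$a_{jk_0}\ge1-(1-a)^j\ge ja-\tbinom j2a^2\ge(1-\eta/2)\,jk_0\gamma.$$
If $l$ is an integer with $k_i<l\le k_{i+1}$, then $k_{i+1}<(1+\eta)(l-1)+1<(1+\eta)l$. So the least $k_*\in\mathcal K$ with $k_*\ge jk_0$ satisfies $k_*\le(1+\eta)jk_0$. Monotonicity of $a_k$ completes the proof. $\square$

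Dependence among overlapping pairs will be measured by the truncated Green function. Put
$$G_k(y)=\sum_{t<k}P^t(y,y),\qquad \Lambda_k=\max_y\frac{G_k(y)}{\pi_y}.$$
By the strong Markov property at $T_y$, the expected number of visits to $y$ before time $k$ is at most $G_k(y)$ from any start. For $f\ge0$ and integers $q\ge1$, this gives Kac's moment bound [2],
$$\mathbb E_x\Big(\sum_{t<k}f(X_t)\Big)^q\le q!\,(\Lambda_k\,\pi f)^q. \tag{9}$$
Indeed, bound the power by $q!$ times the sum over $t_1\le\dots\le t_q$, and sum out the last time repeatedly. The time reversal $P^*$ also satisfies (9), because its powers have the same diagonal entries as those of $P$.

**Lemma 2 (Comparison of time scales).** *For every irreducible chain and every $k\ge1$,*
$$\frac k{\Lambda_k}\le p_k\le\frac{2k}{\Lambda_k},\qquad \Lambda_k\le k+H. \tag{10}$$
*If the chain is ergodic and $k\le\lceil1/\gamma\rceil$, then $H\le65/(p_k\gamma)$.*

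*Proof.* Counting stationary visits to $y$ in $[0,k)$ and in $[0,2k)$ gives
$$k\pi_y\le\mathbb P_\pi(T_y<k)\,G_k(y)\le2k\pi_y,$$
which proves the bounds on $p_k$. Start the chain at $y$. By Wald's identity for its excursions, the first visit to $y$ at or after time $k$ has mean $G_k(y)/\pi_y$. This mean is at most $k+H$.

For the last claim, let $K=\lceil1/\gamma\rceil$, fix $y$, and put $Bf(x)=\mathbb E_x[f(X_K);T_y\ge K]$. This operator is dominated entrywise by $P^K$, so the quadratic form $J(f)=\|f\|_\pi^2-\|Bf\|_\pi^2$ satisfies $0\le J(f)\le\|f\|_\pi^2$. Since $0\le B\mathbf 1\le1$, we have $J(\mathbf 1)\ge1-\pi B\mathbf 1\ge p_K$.

Write $f=b+f_0$ with $b$ constant and $\pi f_0=0$, and put $f_1=P^{3K}f_0$. Lemma 1 gives $\|f_1\|_\pi^2\le\|f_0\|_\pi^2/4$. Also $J(b+f_1)\ge J(b)/2-J(f_1)$. Therefore
$$\|BP^{3K}f\|_\pi^2\le(1-p_K/2)b^2+2\|f_1\|_\pi^2\le(1-p_K/2)\|f\|_\pi^2.$$
It follows that $\mathbb P_\pi(T_y\ge4Kj)\le\pi(BP^{3K})^j\mathbf 1\le(1-p_K/4)^j$, and so $\mathbb E_\pi T_y\le16K/p_K$.

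By the random target lemma [6, Chapter 10], $\sum_z\pi_z\mathbb E_xT_z$ does not depend on $x$. Hence
$$\mathbb E_xT_y\le\sum_z\pi_z(\mathbb E_xT_z+\mathbb E_zT_y)\le2\max_z\mathbb E_\pi T_z.$$
Thus $H\le1+32K/p_K\le65/(p_k\gamma)$. $\square$

## 3 Concentration for overlapping windows

Our aim is to estimate $a_k$ within a small multiple of $a_k$ plus a term proportional to $\Lambda_k/m$. We begin with two tools that hold under any initial law. The first is a standard exponential-martingale bound for occupation counts.

**Lemma 3 (Occupation counts).** *Let $V_y=\sum_{t<m}\mathbf 1\{X_t=y\}$. For any $m\ge1$ and $0<\eta\le1$,*
$$\mathbb P(|V_y-m\pi_y|>\eta m\pi_y)\le4e^{-\eta^2m/(8H)}.$$

*Proof.* The function $\phi(x)=\mathbb E_xT_y$ satisfies $0\le\phi\le H$, $\phi(y)=0$, and $\phi-P\phi=1-\mathbf 1_y/\pi_y$. Put $f=1+\theta\phi$ with $|\theta|\le1/(4H)$. Then
$$\log\frac f{Pf}\ge1-\frac{Pf}f=\frac{\theta(1-\mathbf 1_y/\pi_y)}f\ge\theta(1-\mathbf 1_y/\pi_y)-2\theta^2H.$$
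The product $\prod_{t<m}f(X_{t+1})/Pf(X_t)$ has mean one, and $\max f\le2\min f$. Hence $\mathbb Ee^{\theta(m-V_y/\pi_y)}\le2e^{2\theta^2Hm}$. Apply Markov's inequality with $\theta=\pm\eta/(4H)$. $\square$

The second tool uses the following consequence of Lieb's concavity theorem [10, Corollary 3.3]. For a fixed symmetric matrix $A$ and a bounded random symmetric matrix $Y$,
$$\mathbb E\operatorname{tr}e^{A+Y}\le\operatorname{tr}\exp\big(A+\log\mathbb Ee^Y\big). \tag{11}$$
We combine it with Hoeffding's device of averaging over residue classes [3].

**Lemma 4 (Window sums).** *Let $Y_s=Y(X_s,\dots,X_{s+2k-1})$ be symmetric $D\times D$ matrices, and suppose that $\Psi(x)\succeq\mathbb E_xe^{Y_0}-I$ for every $x$. For $L>0$, with probability at least $1-De^{-L}$,*
$$\sum_{s<m}Y_s\preceq\sum_{s<m}\Psi(X_s)+2kL\,I.$$

*Proof.* Let $Z_j$ be the sum of $Y_s-\Psi(X_s)$ over $s<m$ with $s\equiv j\pmod{2k}$. The terms preceding index $s$ in this sum are determined by $X_0,\dots,X_s$. Apply (11) conditionally, using $\log A\preceq A-I$ and the monotonicity of the trace exponential. Iteration gives $\mathbb E\operatorname{tr}e^{Z_j}\le D$. Convexity of the trace exponential then gives $\mathbb E\operatorname{tr}\exp(\frac1{2k}\sum_jZ_j)\le D$, and Markov's inequality finishes the proof. $\square$

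The compensator in Lemma 4 depends only on the occupation counts of the full path. Once those counts are controlled, only stationary moments of one window are needed.

Fix $k$. With $e_1,\dots,e_{2d}$ the coordinate vectors, define
$$z_t=\frac{e_{X_t}}{\sqrt{\pi_{X_t}}}-\frac{e_{d+X_{t+k}}}{\sqrt{\pi_{X_{t+k}}}},\qquad W_s=\sum_{t=s}^{s+k-1}z_tz_t^T,\qquad W=W_0.$$
To functions $u,v$ associate $\xi=(\sqrt\pi\,u,\sqrt\pi\,v)\in\mathbb R^{2d}$, with products taken entrywise. Then $\|\xi\|_2^2=\|u\|_\pi^2+\|v\|_\pi^2$, and
$$\mathbb E_\pi\,\xi^TW\xi=k\,\mathcal E_k(u,v),\qquad \sum_{s<m}\xi^TW_s\xi=mk\,\hat{\mathcal E}_k(u,v). \tag{12}$$

Conditioning on the two ends of a pair can greatly increase the number of visits to a state between them. The next proof avoids that segment of the path.

**Lemma 5 (Relative window moments).** *We have $\mathbb E_\pi W^2\preceq10\Lambda_k\mathbb E_\pi W$. If $\|u\|_\pi,\|v\|_\pi\le1$ and $S=\xi^TW\xi$, then for every integer $q\ge1$,*
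$$\mathbb E_\pi S^q\le q!\,(8\Lambda_k)^{q-1}\,\mathbb E_\pi S.$$

*Proof.* Put $\Delta_t=u(X_t)-v(X_{t+k})$ for $0\le t<k$. Under stationarity, and conditionally on $(X_t,X_{t+k})$, the sequence $X_t,X_{t-1},\dots,X_0$ is a $P^*$-chain and $X_{t+k},\dots,X_{2k-1}$ is a $P$-chain. Each has at most $k$ terms, so (9) applies conditionally to both.

For arbitrary $u,v$,
$$\xi^TW^2\xi=\sum_x\frac1{\pi_x}\Big(\sum_{t:X_t=x}\Delta_t\Big)^2+\sum_y\frac1{\pi_y}\Big(\sum_{t:X_{t+k}=y}\Delta_t\Big)^2. \tag{13}$$
Let $\alpha_t=\#\{0\le s\le t:X_s=X_t\}$ and $b_x=\Lambda_k\pi_x$. Along the visits to $x$, $\alpha_t$ takes the values $1,2,\dots$. Since $\sum_{i\ge1}b_x/(b_x+i)^2\le1$, Cauchy–Schwarz gives
$$\Big(\sum_{t:X_t=x}\Delta_t\Big)^2\le\sum_{t:X_t=x}\Delta_t^2\,\frac{(b_x+\alpha_t)^2}{b_x}.$$
Given $X_t=x$ and $X_{t+k}$, the first two moments of $\alpha_t$ are at most $b_x$ and $2b_x^2$, by (9). The last fraction therefore has conditional mean at most $5b_x$. So the first sum in (13) has mean at most $5\Lambda_k\mathbb E_\pi\sum_t\Delta_t^2$. For the second sum, repeat the argument with the ranks $\#\{t\le s<k:X_{s+k}=X_{t+k}\}$, which depend only on the path from time $t+k$ onward. This proves the matrix inequality.

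For the scalar bound, let $\mathcal I=\{t<k:|u(X_t)|\ge|v(X_{t+k})|\}$. Write $S=S_1+S_2$ with $S_1=\sum_{t\in\mathcal I}\Delta_t^2$. We have $\Delta_t^2\le4u(X_t)^2$ on $\mathcal I$ and $\Delta_t^2\le4v(X_{t+k})^2$ off $\mathcal I$. Telescoping $S_1^q$ forward in time and $S_2^q$ backward gives
$$S_1^q\le q\sum_{t\in\mathcal I}\Delta_t^2\Big(4\sum_{s=0}^tu(X_s)^2\Big)^{q-1},\qquad S_2^q\le q\sum_{t\notin\mathcal I}\Delta_t^2\Big(4\sum_{s=t}^{k-1}v(X_{s+k})^2\Big)^{q-1}.$$
Both $\Delta_t$ and membership in $\mathcal I$ are determined by $(X_t,X_{t+k})$. Conditioning on this pair and using (9), we obtain $\mathbb E_\pi S_i^q\le q!(4\Lambda_k)^{q-1}\mathbb E_\pi S_i$. Finally, $S^q\le2^{q-1}(S_1^q+S_2^q)$. $\square$

By (7), a lower bound on $\hat a_k$ must handle all test functions, whereas an upper bound needs only one pair. The two parts of Lemma 5 serve these two purposes.

**Proposition 1 (Relative concentration at one lag).** *Let $0<\eta\le1/20$, let $\kappa\ge1$ be an integer, and suppose that $m\ge H\vee(2\kappa/\eta)$. Under any initial law, there is an event $\mathcal O$ with $\mathbb P(\mathcal O^c)\le12d\,e^{-\eta^2m/(16H)}$ such that, for each $k\le\kappa$ and $L>0$,*
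$$\mathbb P\Big(\mathcal O\cap\Big\{|\hat a_k-a_k|>5\eta a_k+\frac{48\Lambda_kL}{\eta m}\Big\}\Big)\le(2d+1)e^{-L}, \tag{14}$$
$$\mathbb E[\hat a_k\mathbf 1_{\mathcal O}]\le3a_k. \tag{15}$$

*Proof.* Let $\mathcal O$ be the event that, on each of the intervals $[2\kappa,m)$, $[0,m)$, and $[0,m+2\kappa)$, every state $x$ has empirical frequency within $\eta\pi_x$ of $\pi_x$. Each interval has length at least $m/2$, so Lemma 3 gives the stated probability.

Both marginals of $\nu_k$ are averages of empirical laws over intervals $[j,j+m)$ with $0\le j<2k$. Such an interval contains the first interval above and is contained in the third. Since $2\kappa\le\eta m$, on $\mathcal O$ we have
$$(1-\eta)^2\pi\le\nu_k',\ \nu_k''\le(1+\eta)^2\pi. \tag{16}$$
The same comparison then holds for second moments and variances. Set
$$\theta=\frac\eta{8\Lambda_k},\qquad \rho=\frac{2L}{\theta m}=\frac{16\Lambda_kL}{\eta m}.$$

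For the lower deviation, apply Lemma 4 with $Y_s=-\theta W_s$ and $\Psi(x)=-\theta\mathbb E_xW+\frac12\theta^2\mathbb E_xW^2$. This choice is admissible because $W\succeq0$. On $\mathcal O$, Lemma 5 gives
$$\sum_{s<m}\Psi(X_s)\preceq-\theta m\big[(1-\eta)-5(1+\eta)\theta\Lambda_k\big]\mathbb E_\pi W\preceq-\theta m(1-2\eta)\mathbb E_\pi W.$$
By (12), outside a subset of $\mathcal O$ of probability at most $2de^{-L}$,
$$\hat{\mathcal E}_k(u,v)\ge(1-2\eta)\mathcal E_k(u,v)-\rho\big(\|u\|_\pi^2+\|v\|_\pi^2\big)\quad\text{for all }u,v.$$
Take an empirical minimizer in (7), with $v$ of mean zero and variance one under $\nu_k''$ and with $u$ its conditional mean. Then $\nu_k'(u^2)\le1$, and (16) yields
$$\hat a_k\ge\frac{1-2\eta}{(1+\eta)^2}\,a_k-\frac{2\rho}{(1-\eta)^2}\ge(1-4\eta)a_k-3\rho.$$

For the upper deviation, fix a population minimizer with $\pi v=0$, $\|v\|_\pi=1$, and $u=P^kv$. Apply Lemma 4 with $D=1$, $Y_s=\theta\xi^TW_s\xi$, and $\Psi(x)=\mathbb E_xe^{\theta S}-1\ge0$. Summing the moments in Lemma 5 gives $\pi\Psi\le\theta ka_k/(1-\eta)$. Hence, outside a subset of $\mathcal O$ of probability at most $e^{-L}$,
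$$\hat a_k\le\frac{\hat{\mathcal E}_k(u,v)}{(1-\eta)^2}\le\frac{1+\eta}{(1-\eta)^3}\,a_k+\frac\rho{(1-\eta)^2}\le(1+5\eta)a_k+3\rho.$$
This proves (14).

The first inequality of the last display holds on all of $\mathcal O$. By (9), (10), and (12), we have $\mathbb E\hat{\mathcal E}_k(u,v)\le\Lambda_ma_k/m\le2a_k$, and (15) follows. $\square$

*Proof of Theorem 1.* We have $p_r\ge\pi_\star$, $1/p_r\le1+H/r$ by (10), and $r\gamma\ge\varepsilon\vee\gamma$. These inequalities give (4).

Keep $\eta=\varepsilon/10$, and put
$$\ell=\log\frac d{\delta(\varepsilon\vee\gamma)},\qquad \kappa=\lfloor2/\gamma\rfloor,\qquad k_-=\frac{\delta\eta^3}{24\gamma}.$$
Note that $\ell\ge\log(d/\delta)\ge\log2$. Lemma 2 gives $1/(p_r\gamma)\ge(H/65)\vee(1/\gamma)$. For large enough $C$, Proposition 1 therefore applies, and $\mathbb P(\mathcal O^c)\le\delta/4$. We divide the lags into three ranges.

If $k>\kappa$, the candidate in (8) is at most $1/k<\gamma$ on every path.

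Consecutive elements of $\mathcal K$ have ratio at least $1+\eta$, so those not exceeding $k_-$ sum to at most $2k_-/\eta$. By (15), $a_k\le k\gamma$, and Markov's inequality,
$$\mathbb P\big(\mathcal O\cap\{\hat a_k>\eta^2\text{ for some }k\in\mathcal K,\ k\le k_-\}\big)\le\frac{6k_-\gamma}{\eta^3}=\frac\delta4.$$
On the rest of $\mathcal O$, all these candidates are nonpositive.

The number of lags in $\mathcal K\cap(k_-,\kappa]$ is at most
$$\min\Big\{\frac2\gamma,\ 1+\frac2\eta\log\frac{48}{\delta\eta^3}\Big\}\le e^{C_1\ell}.$$
With $L=C_2\ell$, the exceptional events in (14) for these lags have total probability at most $\delta/2$. Monotonicity of $\Lambda_k$ and $p_k$, together with (10), gives
$$\Lambda_k\le\frac{2(k\vee r)}{p_r}\le\frac{2(k\gamma+\varepsilon)}{p_r\gamma}.$$
Choose $C$ so that $m\ge960L/(p_r\gamma\eta^2)$. The additive term in (14) is then at most $\eta(k\gamma+\varepsilon)/10\le\eta k\gamma+\eta^2$. Thus, simultaneously for these lags,
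$$|\hat a_k-a_k|\le6\eta k\gamma+\eta^2.$$

With probability at least $1-\delta$, every candidate is consequently at most $(1+6\eta)\gamma$. The lag $k_*$ of Lemma 1 lies in $(k_-,\kappa]$, and on the same event its candidate is at least
$$(1-2\eta)\gamma-6\eta\gamma-\frac{2\eta^2}{k_*}\ge(1-10\eta)\gamma=(1-\varepsilon)\gamma.\qquad\square$$

## 4 The minimax lower bounds

Both hard families are periodic chains with occasional random refreshes. In the first, only the refreshes carry information, which produces the term $1/g$. In the second, we reduce the refresh rate along one rarely used edge. This lowers $a_1$, while near-periodicity prevents longer lags from making up the loss. Hiding a perturbation among order $d$ locations gives the factor $\log d$, as in [4, Theorem 3.2].

**Lemma 6 (Refreshed chains).** *Let $Q$ be irreducible with stationary law $\pi$. Let $R$ be stochastic with $\pi R=\pi$ and $R\ge\Pi/2$ entrywise. For $0<s\le1/2$, the chain $P=(1-s)Q+sR$ is ergodic, with $\gamma(P)\ge s/2$ and $H(P)\le44H(Q)$.*

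*Proof.* We can write $P=(s/2)\Pi+(1-s/2)P'$ with $P'$ stochastic and $\pi P'=\pi$. Thus $P$ is positive and $\|P-\Pi\|_\pi\le1-s/2$, so $\gamma(P)\ge a_1\ge s/2$.

Realize $P$ by choosing independently, at each step, $Q$ with probability $1-s$ and $R$ otherwise. Put $h_0=H(Q)$ and fix a target state. Suppose first that $sh_0\le1/4$. A block of $\lfloor2h_0\rfloor$ steps uses only $Q$ with probability at least $1/2$. Given this, it hits the target with probability at least $1/2$. Hence $H(P)\le8h_0$.

Suppose next that $sh_0>1/4$, and put $k=\lceil1/s\rceil$. Each $R$-step lands with a law dominating $\pi/2$, and it is followed by $k-1$ steps of $Q$ with probability at least $1/4$. By (10) applied to $Q$, the target is visited before the next $R$-step with conditional probability at least $1/(8(1+sh_0))$. The gaps between $R$-steps have mean $1/s$, so Wald's identity gives $H(P)\le(9+8sh_0)/s\le44h_0$. $\square$

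We use the usual second-moment method for mixtures of alternatives [5] in the following form.

**Lemma 7 (Testing bound).** *Let $\mathbf P_1,\dots,\mathbf P_M$ have densities $Z_1,\dots,Z_M$ with respect to $\mathbf P_0$. Suppose that $\mathbb E_0Z_i^2\le e^{\beta}$, and that $\mathbb E_0Z_iZ_j\le e^{\beta/M}$ for $i\ne j$. If $\delta\le1/3$ and an event $A$ satisfies $\mathbf P_0(A)\le\delta$ and $\min_{i\ge1}\mathbf P_i(A)\ge1-\delta$, then $\beta\ge\log(1+M/(18\delta))$.*

*Proof.* Put $\bar Z=M^{-1}\sum_iZ_i$. Cauchy–Schwarz gives $(1-\delta)^2\le\delta\,\mathbb E_0\bar Z^2$. Therefore
$$\frac1{9\delta}\le\mathbb E_0\bar Z^2-1\le\frac{e^\beta-1}M+e^{\beta/M}-1\le\frac{2(e^\beta-1)}M.\qquad\square$$

*Proof of Theorem 2.* The upper bound follows from (3) and (4). For the lower bound, put $\theta=4\varepsilon\le1/8$. Each family has the form
$$P_0=(1-s)Q+s\Pi,\qquad P_i=(1-s)Q+sR_i\quad(1\le i\le M),$$
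with $Q$ irreducible and periodic, $M\ge d/5$, and $2g\le s\le1/2$. Periodicity gives $\|P_0^k-\Pi\|_\pi=(1-s)^k$, so $\gamma_0:=\gamma(P_0)=s(2-s)$. Note that
$$1-(1-s+\theta s)^2\le\gamma_0-\theta s\le(1-\theta/2)\gamma_0. \tag{17}$$

We will show that $\gamma(P_i)\le(1-\theta/2)\gamma_0$ for $i\ge1$. Since $(1+\varepsilon)(1-2\varepsilon)<1-\varepsilon$, a successful estimator $\hat\gamma$ then supplies the event $A=\{\hat\gamma<(1-\varepsilon)\gamma_0\}$ required by Lemma 7. Any admissible $\beta$ must therefore satisfy
$$\beta\ge\log\Big(1+\frac d{90\delta}\Big)\ge\frac1{90}\log\frac d\delta. \tag{18}$$

*The inverse-gap term.* Take $s=2g$, and let $Q$ be the rotation $x\mapsto x+1$ on $\mathbb Z_d$, so that $H(Q)=d$. Let $\omega$ be a primitive $d$th root of unity. For $1\le i\le M=\lfloor(d-1)/2\rfloor$, put
$$R_i(x,y)=\frac1d\big(1+2\theta\operatorname{Re}\omega^{i(y-x-1)}\big).$$
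By Lemma 6, all the chains belong to $\mathcal H(d,h,g)$. The function $x\mapsto\omega^{ix}$ is a mean-zero eigenfunction of $P_i$ whose eigenvalue has modulus $1-s+\theta s$. Hence $a_k(P_i)/k\le1-(1-s+\theta s)^2$ for every $k$, and (17) gives the separation.

Start all chains at $0$ and reveal which steps are refreshes, which can only help the estimator. The steps are then independent and identically distributed. Under the uniform law, the functions $z\mapsto\operatorname{Re}\omega^{iz}$ are centered and orthogonal, with mean square $1/2$. Thus
$$\mathbb E_0Z_iZ_j=\big(1+2s\theta^2\mathbf 1\{i=j\}\big)^n.$$
With $\beta=2ns\theta^2$, (18) gives $n\ge c\log(d/\delta)/(g\varepsilon^2)$.

*The hitting-time term.* Take $s=(2g)\vee\theta$, $p=132/h\le1/(4d)$, and $M=\lfloor(d-2)/2\rfloor$. Label the states $x_0,y_0,\dots,x_M,y_M$, with one more state $z$ if $d$ is odd. Superpose the following directed cycles, giving each edge of a cycle the indicated weight:

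- $x_0\to y_0\to x_i\to y_i\to x_0$, with weight $p$, for $1\le i\le M$;
- $y_0\to z\to y_0$, with weight $p$, if $z$ is present;
- $x_0\to y_0\to x_0$, with weight $1/2-(d-2)p$.

The result is a balanced flow of total mass one, so it equals $\pi_xQ(x,y)$ for an irreducible chain $Q$ with stationary law $\pi$. The states $x_0,y_0$ have masses in $[1/4,1/2]$, and every other state has mass $p$. The function $\chi$ equal to $1$ on $\{y_0,\dots,y_M\}$ and $-1$ elsewhere satisfies $Q\chi=-\chi$ and $\pi\chi=0$.

The chain $Q$ reaches $y_0$ within three steps. An excursion from $y_0$ lasts at most four steps and visits any given state with probability at least $2p$. Hence $H(Q)\le3+2/p\le3/p=h/44$. Define
$$R_i(x,y)=\pi_y+\frac{\theta p}{\pi_x}\,(\mathbf 1_{x_i}-\mathbf 1_{x_0})(x)\,(\mathbf 1_{y_i}-\mathbf 1_{y_0})(y).$$
This matrix has unit row sums and preserves $\pi$. Its only entries below those of $\Pi$ are $R_i(x_i,y_0)=\pi_{y_0}-\theta$ and $R_i(x_0,y_i)\ge p-4\theta p$. So $R_i\ge\Pi/2$, and Lemma 6 places all the chains in $\mathcal H(d,h,g)$.

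To bound $a_1(P_i)$, take $u=\mathbf 1_{x_i}-p$ and $v=\mathbf 1_{y_i}-p$. Both are centered with squared norm $p(1-p)$, and $Qv=u$. Therefore
$$\langle u,P_iv\rangle_\pi=(1-s)p(1-p)+\theta sp\ge(1-s+\theta s)\|u\|_\pi\|v\|_\pi,$$
and (17) gives $a_1(P_i)\le(1-\theta/2)\gamma_0$. Also $R_i\chi=0$, so $P_i\chi=-(1-s)\chi$. For $k\ge2$, it follows that
$$\frac{a_k(P_i)}k\le\frac{1-(1-\gamma_0)^k}k\le\gamma_0(1-\gamma_0/2)\le(1-\theta/2)\gamma_0.$$
The last step uses $\gamma_0\ge s\ge\theta$. This constraint is the origin of $\varepsilon\vee g$ in (5).

Start all chains at $x_0$, and put $K_{ij}(x,y)=P_i(x,y)P_j(x,y)/P_0(x,y)$. Then $\mathbb E_0Z_iZ_j=(K_{ij}^n\mathbf 1)(x_0)$, and
$$K_{ij}\mathbf 1(x)=1+\sum_y\frac{(P_i-P_0)(x,y)\,(P_j-P_0)(x,y)}{P_0(x,y)}.$$
For $i\ne j$, the two perturbations share only the entry $(x_0,y_0)$. There each is at most $4\theta sp$, while $P_0\ge1/2$. Hence
$$\mathbb E_0Z_iZ_j\le\exp(32n\theta^2s^2p^2).$$

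For $i=j$, only two row sums of $K_{ii}$ exceed one. The excess is at most $2\theta^2s^2+4\theta^2s\le5\theta^2s$ at $x_i$, and at most $16\theta^2sp+32\theta^2s^2p^2\le17\theta^2sp$ at $x_0$. Moreover, $K_{ii}(x,x_i)=P_0(x,x_i)\le4p$ for all $x$. The function $f=1+5\theta^2s\mathbf 1_{x_i}$ therefore satisfies
$$K_{ii}f\le K_{ii}\mathbf 1+20\theta^2sp\le(1+37\theta^2sp)f.$$
Since $f\ge1$ and $f(x_0)=1$, we obtain $\mathbb E_0Z_i^2\le\exp(37n\theta^2sp)$.

As $sp\le1/M$, the value $\beta=37n\theta^2sp$ is admissible in Lemma 7. Now (18) gives
$$n\ge\frac{c\,h}{(\varepsilon\vee g)\,\varepsilon^2}\log\frac d\delta.$$
The larger of the two lower bounds is at least half their sum, which proves (5). Within each family the stationary law is the same for all chains, so revealing it does not help. $\square$

## A A certified stopping rule

We estimate $H$, $\gamma$, and $p_r$ within constant factors and then apply Theorem 1.

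*Proof of Theorem 3.* Put $L_0=\log(d/\delta)$. The four stages below use consecutive segments of the trajectory. All our bounds hold from any initial state, so the strong Markov property lets us analyze each stage conditionally on the success of the earlier ones. Constants are chosen so that each stage fails with probability at most $\delta/4$.

*Stage 1: the hitting time.* Let $q$ be the least odd integer above $C_3L_0$. For each ordered pair $(x,y)$, repeat the following $q$ times: wait until the chain is at $x$, then record the time to its next visit to $y$. All pairs are processed concurrently. For a given pair, the records are independent copies of $T_y^+$ under $\mathbb P_x$. Let $\hat H$ be four times the largest of the $d^2$ sample medians.

By Hoeffding's inequality, except with probability $2d^2e^{-q/8}$, each median $t_{xy}$ satisfies $t_{xy}\le4H$ and $\mathbb P_x(T_y^+\le t_{xy})\ge1/4$. These inequalities imply $H\le\hat H\le16H$.

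Each pair requires $2q$ passages. Any block of $\lfloor2H\rfloor$ steps completes a pending passage with conditional probability at least $1/2$. So the stage lasts at most $16qH$ steps, except with probability $d^2e^{-q}$.

*Stage 2: the gap.* For $k=1,2,4,\dots$, put $\kappa=k\vee\hat H$ and $m=\lceil C_4\kappa L_0\rceil$. Compute $\hat a_k$ from the first $2m$ transitions of this stage. Stop at the first lag $\hat k$ with $\hat a_{\hat k}\ge1/2$.

Apply Proposition 1 with $\eta=1/20$. All $k\le\hat H$ share one event $\mathcal O$. For dyadic $k>\hat H$, the corresponding events fail with probability at most $12d\exp(-C_4L_0k/(6400\hat H))$. For large $C_4$, all these failure probabilities sum to at most $\delta/8$.

Put $\delta_1=(\delta/100)^2$. Since $\Lambda_k\le2\kappa$, (14) gives $|\hat a_k-a_k|\le a_k/4+1/10$ on $\mathcal O$, except with probability $\delta_1$, again for large $C_4$. If $k\gamma\le1/4$, this bound and (15) yield
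$$\mathbb P(\mathcal O\cap\{\hat a_k\ge1/2\})\le\min\{\delta_1,6k\gamma\}\le\sqrt{6\delta_1k\gamma}.$$
The sum over such dyadic $k$ is at most $5\sqrt{\delta_1}$. At the first dyadic $k\ge3/\gamma$, Lemma 1 gives $a_k\ge1-e^{-2}$, so $\hat a_k>1/2$ on $\mathcal O$ except with probability $\delta_1$. On success, therefore,
$$\frac1{4\gamma}<\hat k<\frac6\gamma.$$

*Stage 3: the window mass.* Put $\hat r=\lceil\varepsilon\hat k\rceil$, so that $r/4\le\hat r\le6r$. A union bound gives $p_{jk}\le jp_k$, and hence $p_r/4\le p_{\hat r}\le6p_r$.

Take $m=\lceil C_5(\hat r+\hat H)L_0\rceil$. Let $\hat w_y$ be the fraction of times $s<m$ at which $y\in\{X_s,\dots,X_{s+\hat r-1}\}$, and put $w_y=\mathbb P_\pi(T_y<\hat r)$. Apply Lemma 4 with $D=1$ and $k=\hat r$ to this indicator and to its negative, taking $\Psi(x)=(e^{\pm1}-1)\mathbb P_x(T_y<\hat r)$. Apply Lemma 3 with $\eta=1/2$. With $L=\log(16d/\delta)$, except with probability $\delta/4$ we have, for all $y$,
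$$\frac{1-e^{-1}}2\,w_y-\frac{2\hat rL}m\le\hat w_y\le\frac{3(e-1)}2\,w_y+\frac{2\hat rL}m.$$
By (10), $w_y\ge\hat r/(\hat r+H)$, so the additive term is at most $w_y/20$ for large $C_5$. Thus $\hat p=\min_y\hat w_y$ lies in $[p_{\hat r}/4,\,3p_{\hat r}]$. If $\hat p=0$, which happens only on failure, return $0$.

*Stage 4: the estimate.* Observe
$$n=\Big\lceil\frac{C_6\,\hat k}{\hat p\,\varepsilon^2}\log\frac d{\delta(\varepsilon\vee\hat k^{-1})}\Big\rceil$$
further transitions and return (8). If the first three stages succeed, $n$ is within a universal factor of $C_6N$. For large $C_6$, Theorem 1 then gives relative error at most $\varepsilon$ except with probability $\delta/4$.

On success, the first three stages take $O((H+1/\gamma)L_0)$ transitions, which is $O(N)$ by Lemma 2. The total length is therefore $O(N)$. $\square$
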